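# THE ASYMPTOTIC MINIMAX RESOLUTION OF ELIGIBILITY SETS AT EQUAL ERROR LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eligibility set calibrates a simulation model by keeping the candidate parameters whose simulated outputs resemble the real ones. Existing guarantees bound its errors but do not say how accurate such a set can be. We study this question for scalar outputs, with $N$ real observations and $n$ independent replications at each of $m$ candidates. The set must contain up to $k$ designated correct candidates, and must exclude every candidate beyond a Kolmogorov–Smirnov distance that we call the *resolution*. When $N,m\to\infty$, $\log m=o(n)$, and both error levels equal $\alpha<1/2$, we determine the best worst-case resolution over all procedures, including its leading constant. It is attained by a curved band that is also valid at every sample size. This band strictly outperforms every constant-radius rule when $N\log k/n$ and $N\log m/n$ have different finite limits. For unequal levels with sum below one, we give upper and lower bounds of the same order.

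## 1 INTRODUCTION

The inputs of a stochastic simulation model often have to be inferred from observations of its outputs. Since different inputs may produce the same output distribution, a point estimate need not be meaningful. Bai and Lam (2020) propose to report an *eligibility set* instead. They simulate $n$ outputs at each of $m$ candidates and keep a candidate if its Kolmogorov–Smirnov (KS) distance from the $N$ real observations is at most $q_{1-\alpha}/\sqrt N$, where $q_{1-\alpha}$ is the Kolmogorov quantile.

Their guarantee has two parts. Their Theorem 2 shows that the true parameter is kept with asymptotic probability at least $1-\alpha$ if $n=\omega(N)$. Their Theorem 4 concerns candidates at distance more than $\varepsilon>q_{1-\alpha}/\sqrt N+\varepsilon_1+\varepsilon_2$ from the truth, and bounds the probability of keeping any of them by

$$2m\left(e^{-2n\varepsilon_1^2}+e^{-2N\varepsilon_2^2}\right).\tag{1}$$

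However large $n$ is, this certifies no distance below $\sqrt{\log m/(2N)}$.

Our goal is to replace these two statements by a guarantee that no procedure can improve to first order. We ask that up to $k$ correct candidates be kept simultaneously, and that all candidates farther than $\varepsilon$ be discarded, each with probability at least $1-\alpha$. Let $\varepsilon^*$ be the smallest distance for which this is possible for all simulation models. Our main result, Theorem 5, states that if $\alpha<1/2$, $N,m\to\infty$ and $\log m=o(n)$, then

$$\varepsilon^*=(2+o(1))\,\frac{q_{1-\alpha}(\gamma)}{\sqrt N},\qquad \gamma=\sqrt{\frac N{2n}}\left(\sqrt{\log k}+\sqrt{\log m}\right).\tag{2}$$

Here $q_{1-\alpha}(\gamma)$ is the $(1-\alpha)$-quantile of $\sup_t\{|BB(t)|+\gamma\sqrt{t(1-t)}\}$, where $BB$ is a Brownian bridge. No relation between $n$ and $N$ is needed. When $n=\omega(N)$, the distance (2) is of smaller order than the one certified by (1). The procedure that attains (2) has finite-sample guarantees for both errors. The main work is the matching lower bound, which must handle the noise in the real data and the extremes of the $m$ simulations together, without losing a constant.

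We now discuss related work. The closest is Bai et al. (2021), who retain the bounds above, add a variant with the two-sample KS radius, and extend the framework to multivariate outputs. Both of their scalar rules have a constant radius, so they belong to the class analyzed in Theorem 6. For a single two-sample comparison, Maillard and Saumard (2026) give finite-sample power bounds for the permutation KS test. In simulation-based inference, Dalmasso et al. (2020) construct confidence sets by test inversion, Gerber and Polyanskiy (2022) find minimax rates for choosing between two simulators, and Zhao (2026) studies the cost of calibrating critical values. Our formulation is also a nonparametric analogue of partitioning normal populations with respect to a control (Tong 1969; Tamhane 1987).

The two extremes of (2) have known counterparts. The case $\gamma\to0$ is related to the asymptotic minimaxity of the empirical distribution function (Dvoretzky et al. 1956), and we borrow the classical device of a flat prior on a local multinomial model. The threshold $\sqrt{2\log k}+\sqrt{2\log m}$, which governs the case $\gamma\to\infty$, is familiar from exact support recovery (Butucea et al. 2018; Gao and Stoev 2020). To our knowledge, formula (2), the curved band that attains it, and the strict comparison with constant-radius rules are new.

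Section 2 fixes the setting. Sections 3 and 4 introduce the resolution and the procedure. Section 5 proves the guarantees, Section 6 evaluates some of the constants, and Section 7 concludes.

## 2 PROBLEM SETTING AND NOTATIONS

Let $\theta_0$ be the true parameter and let $\theta_1,\dots,\theta_m$ be fixed candidates, which we identify with their indices. Write $F_i$ for the distribution function of the scalar output under $\theta_i$. The simulator is a black box, so $F_0,\dots,F_m$ are arbitrary. We observe an i.i.d. sample $X$ of size $N$ from $F_0$ and an i.i.d. sample $Y^i$ of size $n$ from each $F_i$, $i\ge1$. All samples are independent, and $\hat F_0,\dots,\hat F_m$ are their empirical distribution functions.

We write $\|\cdot\|$ for the supremum norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The $p$-quantile of $Z$ is $\inf\{x:\mathbb P(Z\le x)\ge p\}$. For $1\le k\le m$, put

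$$\sigma(t)=\sqrt{t(1-t)},\qquad b_j=\sqrt{\frac{2\log j}{n}},\qquad \gamma=\frac{\sqrt N\,(b_k+b_m)}2 .$$

Note that $|\sigma(s)-\sigma(t)|\le\sqrt{|s-t|}$. In asymptotic statements the error levels are fixed, $k,m,n$ depend on $N$, and the basic regime is

$$N\to\infty,\qquad m\to\infty,\qquad \log m=o(n).\tag{3}$$

Several proofs use the grid $t_j=j/J$, where $J\ge2$ is a power of two. Let $\sigma_j=\sigma(t_j)$. Let $\mu$, $\varphi$ and $\Sigma$ be the law, density and covariance matrix of $(BB(t_j))_{1\le j<J}$. For $v\in\mathbb R^{J-1}$, with the convention $v_0=v_J=0$, write

$$|v|_\Sigma^2=v^\top\Sigma^{-1}v=J\sum_{j=1}^J(v_j-v_{j-1})^2 .$$

Then $|v|_\infty\le|v|_\Sigma$. Let $d^j$ be the $j$th column of $\Sigma$ divided by $\sigma_j$. It satisfies $|d^j|_\Sigma=1$ and $d^j_j=\sigma_j$.

We use Donsker's theorem, and the facts that the law of $BB$ is log-concave and charges every nonempty open set of continuous paths vanishing at $0$ and $1$. We also use the following results.

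* **DKW inequality** (Massart 1990). The empirical distribution function $G$ of $n$ independent uniforms satisfies $\mathbb P(\sup_t|G(t)-t|>x)\le2e^{-2nx^2}$. Hence $\mathbb E\sup_t|G(t)-t|\le2/\sqrt n$.
* **Bousquet's inequality** (Bousquet 2002). Let $Z=\sup_f|n^{-1}\sum_{l\le n}f(U_l)|$, where the $U_l$ are i.i.d. and $f$ ranges over countably many centered functions with $|f|\le1$ and variance at most $s^2$. For $L>0$,
$$\mathbb P\left(Z>\mathbb EZ+\sqrt{2L(s^2+2\mathbb EZ)/n}+L/(3n)\right)\le e^{-L}.$$
* **Gärtner–Ellis lower bound** (Dembo and Zeitouni 1998, Theorem 2.3.6). Let $Z_N$ be random vectors of fixed dimension and let $s_N\to\infty$. Suppose $s_N^{-1}\log\mathbb Ee^{s_Nx^\top Z_N}\to\Gamma(x)$ for all $x$, with $\Gamma$ finite and differentiable. Then $\liminf s_N^{-1}\log\mathbb P(Z_N\in O)\ge-\inf_O\Gamma^*$ for open $O$, where $\Gamma^*$ is the convex conjugate.
* **Ehrhard's inequality** (Ehrhard 1983). For compact convex sets $A,B$ of positive $\mu$-measure,
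$$2\Phi^{-1}\big(\mu(\tfrac12A+\tfrac12B)\big)\ge\Phi^{-1}(\mu(A))+\Phi^{-1}(\mu(B)).$$
* **Prékopa–Leindler inequality** (Prékopa 1973). If nonnegative measurable functions on $\mathbb R^{J-1}$ satisfy $h(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.

## 3 RESOLUTION: BASIC CONCEPTS

A *configuration* consists of $F_0,\dots,F_m$ and a set $S\subseteq\{i\ge1:F_i=F_0\}$ with $|S|\le k$. A *procedure* is any measurable, possibly randomized, map from the samples to a set $\hat\Theta\subseteq\{1,\dots,m\}$. It may use $k$ but does not know the configuration.

A *type I error* is the event $S\not\subseteq\hat\Theta$. For $k=1$ this is the error considered by Bai and Lam (2020): the true parameter is a candidate but is discarded. For $k=m$ it concerns all candidates that are observationally equivalent to the truth. A *type II error at distance $\varepsilon$* is the event that $\|F_i-F_0\|>\varepsilon$ for some $i\in\hat\Theta$.

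Given $\alpha,\beta\in(0,1)$, a procedure *has resolution* $\varepsilon$ if these errors have probabilities at most $\alpha$ and $\beta$, respectively, in every configuration. The *minimax resolution* $\varepsilon^*$ is the infimum of such $\varepsilon$ over all procedures. We write $\varepsilon^{\mathrm{const}}$ for the infimum over the constant-radius rules $\{i:\|\hat F_i-\hat F_0\|\le\eta\}$, where $\eta\ge0$ is deterministic.

Both quantities will be expressed through the $p$-quantile $q_p(a)$ of

$$W(a)=\sup_{0\le t\le1}\{|BB(t)|+a\sigma(t)\},\qquad a\ge0 .$$

In particular, $q_p(0)$ is the Kolmogorov quantile.

**Lemma 1** Let $p\in(0,1)$, $a\ge0$ and $0\le a_0<a_1$.

1. The distribution function of $W(a)$ is continuous, and is strictly increasing on $[a/2,\infty)$.
2. We have $q_p(a)>a/2$ and $0<q_p(a_1)-q_p(a_0)\le(a_1-a_0)/2$.
3. We have $2q_p(\frac{a_0+a_1}2)<q_p(a_0)+q_p(a_1)$.

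*Proof.* The distribution function vanishes at $a/2$, because $BB(1/2)\ne0$ almost surely. On $(a/2,\infty)$ it takes values in $(0,1)$, is log-concave, and tends to one. This gives part 1 and $q_p(a)>a/2$. The bounds $0\le W(a_1)-W(a_0)\le(a_1-a_0)/2$ give the rest of part 2 except strict monotonicity, which then follows from part 3.

For part 3, let $w_l=q_p(a_l)-a_l\sigma$ and $A_l=\{|BB|\le w_l\text{ on }[0,1]\}$ for $l=0,1$. Both events have probability $p$. The functions $w_0,w_1$ are positive, continuous and distinct. After exchanging labels if necessary, $w_0>w_1$ at some interior point. Thus $\psi=\sup_t(|BB(t)|-w_1(t))_+$ satisfies $\Delta:=\mathbb E[\psi\mid A_0]>0$.

Let $A_0^J,A_1^J\subset\mathbb R^{J-1}$ and $\psi_J$ be the grid versions of these objects. For $x\in A_0^J$ and $y\in A_1^J$ we have $\psi_J(x)\le|x-y|_\Sigma$. Hence, for $s>0$,

$$e^{s\psi_J(x)}\varphi(x)\varphi(y)\le e^{s|x-y|_\Sigma-|x-y|_\Sigma^2/4}\,\varphi\!\left(\tfrac{x+y}2\right)^2\le e^{s^2}\varphi\!\left(\tfrac{x+y}2\right)^2 .$$

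Apply the Prékopa–Leindler inequality, as in Maurey (1991), and let $J\to\infty$ by bounded convergence. Together with Jensen's inequality this gives

$$\mathbb P\left(|BB|\le\tfrac{w_0+w_1}2\text{ on }[0,1]\right)^2\ge e^{-s^2}\,p\,\mathbb E[e^{s\psi};A_0]\ge p^2e^{s\Delta-s^2}.$$

For $s=\Delta/2$ the right side exceeds $p^2$. Part 3 now follows from part 1. □

## 4 CURVED ELIGIBILITY SET: CONSTRUCTION PROCEDURE

We first give the motivation. At a point where $F_0=t$, the largest simulation error among $j$ candidates near $F_0$ is about $b_j\sigma(t)$. A band of half-width $w(t)$ around $\hat F_0$ therefore keeps the $k$ designated candidates if the data error is below $w-b_k\sigma$. It discards all candidates at distance $\varepsilon$ if the data error is below $\varepsilon-w-b_m\sigma$. These two margins agree when

$$w=\frac\varepsilon2-\kappa^*\sigma,\qquad \kappa^*=\frac{b_m-b_k}2 .$$

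So, when $k<m$, the band should be narrowest where the variance is largest.

For a curvature $\kappa\ge0$ and a radius $\eta\ge0$, define

$$D_i=\sup_x\left\{|\hat F_i(x)-\hat F_0(x)|+\kappa\,\sigma(\hat F_0(x))\right\},\qquad \hat\Theta=\{i:D_i\le\eta\}.\tag{4}$$

To calibrate (4), let $G_0$ be the empirical distribution function of $N$ uniforms on $[0,1]$, and let $G_1,\dots,G_m$ be those of $n$ uniforms each, all independent. Set

$$T=\max_{1\le i\le k}\sup_t\left\{|G_i(t)-G_0(t)|+\kappa\sigma(G_0(t))\right\},$$

$$R(\eta)=\sup\left\{|s-t|:\ s,t\in[0,1],\ 1\le i\le m,\ |G_i(s)-G_0(t)|+\kappa\sigma(G_0(t))\le\eta\right\}.$$

Both are finite maxima over the steps of the $G_i$. Their laws do not depend on the model, so their quantiles require no simulator runs.

**Algorithm 1** Constructing the curved eligibility set.

**Require:** The data $X$, the candidates, the sizes $n$ and $k$, the levels $\alpha$ and $\beta$, and a curvature $\kappa$ (by default $\kappa^*$).

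1. Let $\hat\eta$ be the $(1-\alpha)$-quantile of $T$.
2. Let $\hat\varepsilon$ be the $(1-\beta)$-quantile of $R(\hat\eta)$.
3. For $i=1,\dots,m$, simulate $Y^i$ and compute $D_i$.
4. **Return** $\hat\Theta=\{i:D_i\le\hat\eta\}$ and the certified resolution $\hat\varepsilon$.

## 5 THEORETICAL STATISTICAL GUARANTEES

We begin with finite-sample validity, which follows from the classical quantile transformation.

**Theorem 2** For all sample sizes, all $\kappa,\eta\ge0$ and every configuration, the set (4) has type I error probability at most $\mathbb P(T>\eta)$. Its type II error probability at distance $\varepsilon$ is at most $\mathbb P(R(\eta)>\varepsilon)$. In particular, Algorithm 1 has resolution $\hat\varepsilon$. Moreover, for $\varepsilon_1,\varepsilon_2>0$,

$$\mathbb P\big(R(\eta)>\eta+\varepsilon_1+\varepsilon_2\big)\le2me^{-2n\varepsilon_1^2}+2e^{-2N\varepsilon_2^2}.\tag{5}$$

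*Proof.* We may realize the samples so that $\hat F_i=G_i\circ F_i$ for all $i\ge0$, and relabel so that $S\subseteq\{1,\dots,k\}$. Then $D_i\le T$ for $i\in S$. If $i\in\hat\Theta$, then for every $x$ the pair $(s,t)=(F_i(x),F_0(x))$ is feasible in the definition of $R(\eta)$. Hence $\|F_i-F_0\|\le R(\eta)$. Finally,

$$R(\eta)\le\eta+\max_{1\le i\le m}\sup_s|G_i(s)-s|+\sup_t|G_0(t)-t|,$$

and the DKW inequality gives (5). □

With $\kappa=0$, inequality (5) implies (1). The sharp constant requires a finer bound that tracks the variance of the simulation noise.

**Theorem 3** Assume (3), and run Algorithm 1 with any deterministic $\kappa\in[0,b_m]$. Then

$$\sqrt N\,\hat\varepsilon\le(1+o(1))\left[q_{1-\alpha}\big(\sqrt N(b_k+\kappa)\big)+q_{1-\beta}\big(\sqrt N(b_m-\kappa)\big)\right].$$

For $\kappa=\kappa^*$, both arguments equal $\gamma$.

*Proof.* We first show that, for $j\in\{k,m\}$,

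$$E_j:=\max_{1\le i\le j}\sup_t\{|G_i(t)-t|-b_j\sigma(t)\}=o_P(b_m).\tag{6}$$

Clearly $E_j\ge0$. Fix $\delta\in(0,1)$, and split $[0,1)$ into finitely many intervals $[s,s')$ on each of which $\sigma$ oscillates by at most $\delta$. For each interval and each $i\le j$, apply Bousquet's inequality with $L=\log j+\delta^2\log m$. By right continuity it suffices to consider rational $t$. Outside an event of probability $O(m^{-\delta^2})$, we obtain for all $i\le j$ and all $t$

$$|G_i(t)-t|\le\frac2{\sqrt n}+(b_j+\delta b_m)\big(\sigma(t)+\delta+2n^{-1/4}\big)+\frac{b_m^2}3 .$$

Under (3), $b_m\to0$ and $n^{-1/2}=o(b_m)$. The right side is therefore eventually at most $b_j\sigma(t)+3\delta b_m$, which proves (6).

Let $V(b)=\sup_t\{|G_0(t)-t|+b\sigma(t)\}$. Since $|\sigma(G_0(t))-\sigma(t)|\le\sqrt{V(0)}=o_P(1)$, (6) gives

$$T\le V(b_k+\kappa)+o_P(b_m).\tag{7}$$

Now let $\eta\to0$ be deterministic. Every feasible triple $(s,t,i)$ in the definition of $R(\eta)$ satisfies

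$$|s-t|\le b_m\sigma(s)+E_m+\eta-\kappa\sigma(G_0(t))+|G_0(t)-t| .$$

This shows first that $R(\eta)=o_P(1)$. Substituting $\sigma(s)\le\sigma(t)+\sqrt{R(\eta)}$ then gives

$$R(\eta)\le\eta+V(b_m-\kappa)+o_P(b_m).\tag{8}$$

For $0\le b\le2b_m$ and fixed $p$, we claim that the $p$-quantile of $V(b)+o_P(b_m)$ is at most

$$N^{-1/2}q_p(\sqrt Nb)+o(N^{-1/2}+b_m).\tag{9}$$

It suffices to check two kinds of subsequences. If $\sqrt Nb_m$ is bounded and $\sqrt Nb$ converges, use Donsker's theorem and Lemma 1. If $\sqrt Nb_m\to\infty$, use $V(b)\le b/2+o_P(b_m)$ and $q_p(a)>a/2$.

Applying (9) to (7) bounds $\hat\eta$ and shows that $\hat\eta\to0$. Applying it to (8) then bounds $\hat\varepsilon$. By Lemma 1, the bracket in the theorem is at least a positive constant times $1+\sqrt Nb_m$, so it absorbs the remainders. □

We turn to lower bounds. The next lemma says that a procedure which keeps $k$ unknown candidates of one law must also keep some candidate of each nearby law.

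Let $\Lambda$ be a fixed finite set of *types*, with laws $P_h$, $h\in\Lambda$, that may depend on $N$. Draw $\tau_1,\dots,\tau_m$ independently and uniformly from $\Lambda$, and give candidate $i$ the law $P_{\tau_i}$. Let $I_h=\{i:\tau_i=h\}$. Let $S_h$ be a uniformly random subset of $I_h$ of size $\min(k,|I_h|)$, independent of the samples given the types.

**Lemma 4** Assume (3). Let $h\ne g$ be types with $\|dP_g/dP_h-1\|\to0$, and suppose that

$$\limsup\frac{\chi}{b_k+b_m}<1,\qquad\text{where }\ \chi^2=\int\left(\frac{dP_g}{dP_h}-1\right)^2dP_h .$$

Let $C\subseteq\{1,\dots,m\}$ be a function of $Y^1,\dots,Y^m$ and of a random element $\xi$ independent of the construction above. Then

$$\mathbb P(S_h\subseteq C,\ C\cap I_g=\emptyset)\to0.$$

*Proof.* Passing to a subsequence, assume $b_k/b_m\to u\in[0,1]$ and $\chi/b_m\to v<1+u$. Let $\ell$ be the log-likelihood ratio of $P_g^{\otimes n}$ to $P_h^{\otimes n}$. For each real $s$, Taylor expansion gives

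$$\mathbb E_he^{s\ell}=\left(1+\left(\tfrac{s(s-1)}2+o(1)\right)\chi^2\right)^n=m^{s(s-1)v^2+o(1)}.\tag{10}$$

We claim that for some $c>0$, the probability $\pi=\mathbb P_h(\ell\ge-c\log m)$ satisfies

$$(1-\pi)^k\to0,\qquad m^{1-c}\pi\to\infty.\tag{11}$$

If $v<1$, take $c\in(v^2,1)$. Markov's inequality and (10) give $1-\pi\le m^{-sc+s(s+1)v^2+o(1)}$ for $s>0$. For small $s$ this tends to zero, and (11) follows.

If $v\ge1$, choose $w$ with $v-1<w<\min(u,v/2)$, and put $c=v^2-2vw$. The conjugate of $s\mapsto s(s-1)v^2$ is $y\mapsto(y+v^2)^2/(4v^2)$. The Gärtner–Ellis bound, applied to $\ell/\log m$, therefore gives $\pi\ge m^{-w^2-o(1)}$. Since $k=m^{u^2+o(1)}$, we get $k\pi\to\infty$. Also $m^{1-c}\pi\ge m^{1-(v-w)^2-o(1)}\to\infty$. This proves (11).

Call $i$ *ambiguous* if $\ell(Y^i)\ge-c\log m$. Let $I'$ be the set of ambiguous indices in $I_h$. Its size is binomial with mean $\nu=m\pi/|\Lambda|\to\infty$. Let $Z$ count the ambiguous indices in $C\cap(I_h\cup I_g)$, and fix $\delta>0$.

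Condition first on the simulated samples, on $\xi$, and on the set $I_h\cup I_g$. This determines $C$ and $Z$. The types within $I_h\cup I_g$ are conditionally independent, and an ambiguous index has type $g$ with probability $e^\ell/(1+e^\ell)\ge m^{-c}/2$. By (11),

$$\mathbb P(Z>\delta\nu,\ C\cap I_g=\emptyset)\le\exp(-\delta\nu m^{-c}/2)\to0 .$$

Condition instead on the simulated samples, on $\xi$, and on all types. Given that $S_h$ meets $I'$, a uniformly chosen element of $S_h\cap I'$ is uniform on $I'$ by symmetry. It belongs to $C$ with probability at most $Z/|I'|$. Hence

$$\mathbb P(Z\le\delta\nu,\ S_h\subseteq C)\le\mathbb P(S_h\cap I'=\emptyset)+\mathbb P(|I'|<\nu/2)+2\delta .$$

Either $|S_h|=k$ or $S_h=I_h$, so the first term is at most $(1-\pi)^k+\mathbb P(I'=\emptyset)$. The right side therefore tends to $2\delta$. Adding the two bounds and letting $\delta\to0$ finishes the proof. □

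We can now prove the main result.

**Theorem 5** Assume (3) and $\alpha+\beta<1$, and put $p=\Phi((z_\alpha+z_\beta)/2)$. Run Algorithm 1 with $\kappa=\kappa^*$. For any sequence $1\le k\le m$,

$$(2-o(1))\,q_p(\gamma)\le\sqrt N\,\varepsilon^*\le\sqrt N\,\hat\varepsilon\le(1+o(1))\big(q_{1-\alpha}(\gamma)+q_{1-\beta}(\gamma)\big).\tag{12}$$

In particular, if $\alpha=\beta<1/2$, then

$$\varepsilon^*\sim\hat\varepsilon\sim\frac{2q_{1-\alpha}(\gamma)}{\sqrt N}.$$

*Proof.* By Theorems 2 and 3, only the first inequality remains. We may pass to a subsequence on which $\gamma\to a\in[0,\infty]$. Error bounds that hold in every configuration also hold for a random configuration.

Suppose first that $a=\infty$. Fix $\delta\in(0,1)$ and put $\Delta=(1-\delta)\gamma/\sqrt N$, which tends to zero. Use two types. Let $P_0$ be uniform on $[0,1]$, and let $P_1$ have density $1+2\Delta$ on $[0,1/2]$ and $1-2\Delta$ on $(1/2,1]$. Their KS distance is $\Delta$, and $\chi=2\Delta=(1-\delta)(b_k+b_m)$.

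Draw the real data from $P_0$ and take $S=S_0$. A procedure with resolution below $\Delta$ would satisfy $\mathbb P(S_0\subseteq\hat\Theta,\ \hat\Theta\cap I_1=\emptyset)\ge1-\alpha-\beta$. Lemma 4 rules this out for large $N$. Since $2q_p(\gamma)\sim\gamma$, this case is proved.

Now let $a<\infty$. Suppose that, for a fixed $r$, procedures with resolution $r/\sqrt N$ exist along a subsequence. We must show that $r\ge2q_p(a)$.

*Step 1: A random configuration.* Fix $J$ and $a'\in[0,a)$, taking $a'=0$ if $a=0$. For $\rho>0$, let $\tilde d^j$ be a point of $\rho\mathbb Z^{J-1}$ nearest to $2a'd^j$. Take $\rho$ small enough that each $\tilde d^j$ either vanishes or satisfies $|\tilde d^j|_\Sigma<2a$. For $M>0$, put

$$\Lambda_0=\rho\mathbb Z^{J-1}\cap[-M,M]^{J-1},\qquad \Lambda=\Lambda_0+\{0,\pm\tilde d^1,\dots,\pm\tilde d^{J-1}\}.$$

For $h\in\Lambda$ and large $N$, let $P_h$ be the law on $[0,1]$ whose distribution function equals $t_j+h_j/\sqrt N$ at $t_j$ and is linear in between. These laws have densities tending uniformly to one. The KS distance between $P_g$ and $P_h$ is $|g-h|_\infty/\sqrt N$, and for this pair $\sqrt N\chi\to|g-h|_\Sigma$.

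Generate the candidates as in Lemma 4. Independently, draw $H$ uniformly from $\Lambda_0$ and draw $X$ from $P_H^{\otimes N}$. Take $S=S_H$. Define

$$A=\{h\in\Lambda_0:S_h\subseteq\hat\Theta\},\qquad B=\{g\in\Lambda_0:|\tau_i-g|_\infty\le r\text{ for all }i\in\hat\Theta\}.$$

The two error guarantees give

$$\mathbb P(H\in A)\ge1-\alpha,\qquad\mathbb P(H\in B)\ge1-\beta.\tag{13}$$

*Step 2: Simulation noise keeps $A$ close to $B$.* With probability tending to one, for every $h\in A$ and every $j$, the set $\hat\Theta$ contains a candidate of type $h+\tilde d^j$ and one of type $h-\tilde d^j$. If $\tilde d^j\ne0$, this follows from Lemma 4 and a finite union bound. Here $\xi$ consists of $X$ and the procedure's randomization, and $\chi/(b_k+b_m)\to|\tilde d^j|_\Sigma/(2a)<1$. If $\tilde d^j=0$, it follows from $\mathbb P(S_h=\emptyset)\to0$.

On this event, $|h_j\pm\tilde d^j_j-g_j|\le r$ for both signs whenever $h\in A$ and $g\in B$. Consequently,

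$$|h_j-g_j|\le r-2a'\sigma_j+\rho\qquad\text{for all }h\in A,\ g\in B,\ 1\le j<J.\tag{14}$$

Let $\mathcal A$ be the finite family of pairs of subsets of $\Lambda_0$ that satisfy (14).

*Step 3: A Gaussian bound for such pairs.* Put

$$Q_\rho=[-\rho/2,\rho/2)^{J-1},\qquad K_\rho=\{z:|z_j|\le r/2-a'\sigma_j+\rho\text{ for all }j\},$$

$$c_\rho=\max\{0,\Phi^{-1}(\mu(K_\rho))\},\qquad f(x)=\Phi\big(2c_\rho-\Phi^{-1}(x)\big),$$

with $f(0)=1$ and $f(1)=0$. For $(A,B)\in\mathcal A$ and $z\in\mathbb R^{J-1}$, write $A_z=A+Q_\rho-z$ and $B_z=B+Q_\rho-z$. By (14), $\frac12A_z-\frac12B_z\subseteq K_\rho$, and the same holds for the closed convex hulls of $A_z$ and $B_z$. Ehrhard's inequality and the symmetry of $\mu$ give

$$\mu(B_z)\le f(\mu(A_z)).$$

This also holds trivially when $A$ or $B$ is empty.

The function $f$ is concave, since $f'(x)=-\exp(2c_\rho\Phi^{-1}(x)-2c_\rho^2)$ and $c_\rho\ge0$. Let $\lambda=-f'(1-\alpha)$, so that $0<\lambda\le e^{z_\alpha^2/2}$. The tangent line at $1-\alpha$ yields

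$$\lambda\mu(A_z)+\mu(B_z)\le\lambda(1-\alpha)+f(1-\alpha).\tag{15}$$

*Step 4: The information in the real data.* Let $L_h$ be the likelihood ratio of $P_h^{\otimes N}$ to $P_0^{\otimes N}$. The random pair $(A,B)$ is a function of $X$ and of variables independent of $(H,X)$. By (13) and Step 2,

$$\lambda(1-\alpha)+1-\beta\le\frac1{|\Lambda_0|}\,\mathbb E_0\max_{(A,B)\in\mathcal A}\sum_{h\in\Lambda_0}L_h\big(\lambda1_A(h)+1_B(h)\big)+o(1).$$

Under $P_0$, the vector $Z^0=(\sqrt N(\hat F_0(t_j)-t_j))_j$ converges in law to $\mu$. Expanding the multinomial likelihood gives

$$\log L_h=h^\top\Sigma^{-1}Z^0-\tfrac12|h|_\Sigma^2+o_P(1).$$

Also $\mathbb E_0L_h^2=(1+|h|_\Sigma^2/N)^N$ is bounded. By uniform integrability,

$$\lambda(1-\alpha)+1-\beta\le\frac1{|\Lambda_0|}\int\max_{(A,B)\in\mathcal A}\sum_{h\in\Lambda_0}\varphi(h-z)\big(\lambda1_A(h)+1_B(h)\big)\,dz .$$

Replace $\varphi(h-z)$ by its cell average $\rho^{-(J-1)}\mu(h+Q_\rho-z)$. This changes the right side by at most $(\lambda+1)\delta_\rho$, where

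$$\delta_\rho=\sup_{w\in Q_\rho}\int|\varphi(z+w)-\varphi(z)|\,dz .$$

Let $Q=\Lambda_0+Q_\rho$, a cube of volume $\rho^{J-1}|\Lambda_0|$. After the replacement, the right side equals

$$\frac1{\operatorname{vol}Q}\int\max_{(A,B)\in\mathcal A}\{\lambda\mu(A_z)+\mu(B_z)\}\,dz .$$

For $z\in Q$, bound the integrand by (15). For $z\notin Q$, bound it by $(\lambda+1)\mu(Q-z)$. The second region contributes at most $(\lambda+1)\mathbb P(U-Z\notin Q)$, where $U$ is uniform on $Q$ and $Z\sim\mu$ is independent of $U$. This tends to zero as $M\to\infty$. We conclude that

$$1-\beta\le f(1-\alpha)+(\lambda+1)\delta_\rho=\Phi(2c_\rho-z_\alpha)+(\lambda+1)\delta_\rho .$$

*Step 5: Removing the discretization.* As $\rho\downarrow0$, we have $\delta_\rho\to0$ and $K_\rho\downarrow K_0$. Hence $2c_0\ge z_\alpha+z_\beta$. The right side is positive because $\alpha+\beta<1$, so $\mu(K_0)\ge p$. Letting $J\to\infty$ gives $\mathbb P(W(a')\le r/2)\ge p$, that is, $r\ge2q_p(a')$. Finally, let $a'\to a$ and use Lemma 1. □

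We next find the best that a constant-radius rule can do. The proof uses a finite-dimensional form of the fact that a large Gaussian sample fills out an ellipsoid (Goodman 1988), which we derive directly for our setting.

**Theorem 6** Assume (3), $\sqrt Nb_k\to a_0$ and $\sqrt Nb_m\to a_1<\infty$. Then

$$\sqrt N\,\varepsilon^{\mathrm{const}}\to q_{1-\alpha}(a_0)+q_{1-\beta}(a_1).$$

If also $\alpha=\beta<1/2$, then $\varepsilon^{\mathrm{const}}/\varepsilon^*$ tends to one when $a_0=a_1$, and to a limit strictly greater than one when $a_0<a_1$.

*Proof.* The upper bound is Theorem 3 with $\kappa=0$. For the lower bound, suppose that constant-radius rules have resolution $r/\sqrt N$ along a subsequence on which $\sqrt N\eta\to y\in[0,\infty]$. The assumptions imply $N/n\to0$. We must have $y<\infty$, since otherwise a candidate at distance $(r+1)/\sqrt N$ would be kept with probability tending to one.

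Let $\tilde P_h$ be the law on $\{t_1,\dots,t_J\}$ whose distribution function at $t_j$ is $t_j+h_j/\sqrt N$. Draw the real data from $\tilde P_0$, and give each candidate a law of this form. With $Z^i=(\sqrt N(\hat F_i(t_j)-t_j))_j$, candidate $i$ is kept exactly when $|Z^i-Z^0|_\infty\le\sqrt N\eta$. The vector $Z^0$ converges in law to $\mu$.

Suppose that $m'\ge1$ candidates have law $\tilde P_h$, where $\sqrt Nb_{m'}\to a$. Fix $\rho>0$ and a vector $v$ with $v=0$ or $|v|_\Sigma<a$. We claim that

$$\mathbb P\big(|Z^i-h-v|_\infty<\rho\text{ for one of these candidates}\big)\to1.\tag{16}$$

For $v=0$, this follows from Chebyshev's inequality. Otherwise, Taylor expansion gives

$$\frac Nn\log\mathbb E\exp\left(\frac nN\,x^\top(Z^i-h)\right)\to\frac12x^\top\Sigma x .$$

By the Gärtner–Ellis bound, each candidate succeeds with probability at least $\exp(-\frac nN(\frac12|v|_\Sigma^2+o(1)))$. There are $m'=\exp(\frac nN(\frac12a^2+o(1)))$ independent candidates, so (16) follows.

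*Type I error.* Let $S$ consist of $k$ candidates with law $\tilde P_0$. Take $a'\in[0,a_0)$, or $a'=0$ if $a_0=0$. By (16) with $v=\pm a'd^j$, with probability tending to one,

$$\max_{i\in S}|Z^i-Z^0|_\infty\ge\max_j\{|Z^0_j|+a'\sigma_j\}-\rho .$$

Let $N\to\infty$, $\rho\to0$, $J\to\infty$ and $a'\to a_0$, in this order. We get $\mathbb P(W(a_0)>y)\le\alpha$, so $y\ge q_{1-\alpha}(a_0)>0$.

*Type II error.* Take $\rho<y/3$ and $a'\in[0,a_1)$, or $a'=0$ if $a_1=0$. Divide the $m$ candidates as evenly as possible among the laws $\tilde P_h$ with $h\in\rho\mathbb Z^{J-1}\cap[-M,M]^{J-1}$. Then (16) applies with $a=a_1$, simultaneously for all these $h$ and all $v=\pm a'd^j$.

Suppose that $|Z^0|_\infty<M-y-a_1$, and that $sZ^0_j+a'\sigma_j>r-y+4\rho$ for some $j$ and some sign $s$. Choose a lattice point $h$ within sup-distance $\rho$ of

$$Z^0+s(y-3\rho)\mathbf 1+sa'd^j ,$$

where $\mathbf 1$ is the all-ones vector. Then $h\in[-M,M]^{J-1}$ and $sh_j>r$, so candidates with law $\tilde P_h$ are farther than $r/\sqrt N$ from the truth. The candidate supplied by (16) with $v=-sa'd^j$ satisfies $|Z^i-Z^0|_\infty\le y-\rho$, so it is kept for large $N$.

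Let $N\to\infty$, $M\to\infty$, $\rho\to0$, $J\to\infty$ and $a'\to a_1$, in this order. We get $\mathbb P(W(a_1)>r-y)\le\beta$, so $r-y\ge q_{1-\beta}(a_1)$.

Adding the two bounds proves the limit. The last assertion follows from Theorem 5 and part 3 of Lemma 1, since $\gamma\to(a_0+a_1)/2$. □

The following corollaries show how the simulation size determines what can be achieved.

**Corollary 7** Assume (3) and $\alpha+\beta<1$. Then $\varepsilon^*$ is of exact order $N^{-1/2}+\sqrt{\log m/n}$. Moreover:

1. If $n=o(N\log m)$, then $\varepsilon^*\sim(\sqrt{\log k}+\sqrt{\log m})/\sqrt{2n}$.
2. If $\alpha=\beta$, then $\sqrt N\varepsilon^*$ tends to its smallest possible limit $2q_{1-\alpha}(0)$ if and only if $n=\omega(N\log m)$.

*Proof.* The quantity $\gamma$ is of exact order $\sqrt{N\log m/n}$. Combine (12) with part 2 of Lemma 1. □

**Corollary 8** Let $N,m\to\infty$ and $\alpha+\beta<1$. Then $\varepsilon^*\to0$ if and only if $\log m=o(n)$.

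*Proof.* Sufficiency follows from Corollary 7. For necessity, suppose that $\varepsilon^*\to0$ along a subsequence on which $\log m/n$ is bounded away from zero. Put $\delta_N=\varepsilon^*+1/N$ and $n'=\lceil\log m/\delta_N\rceil$. Eventually $n'\ge n$. Extra replications can be ignored, so the minimax resolution with $n'$ replications is at most $\delta_N$. By Corollary 7 it is at least a positive constant times $\sqrt{\delta_N}$, a contradiction. □

For comparison, Corollary 5 of Bai and Lam (2020) assumes $\log m=o(N)$ and $n=\Omega(N)$. Corollary 8 shows that the amount of real data need not limit the number of candidates.

## 6 NUMERICAL ILLUSTRATION

We report no simulation experiments; the numbers below are evaluations of the formulas.

At $\gamma=0$ and $\alpha=\beta=0.05$, the minimax constant is $2q_{0.95}(0)\approx2.716$. At $\gamma=0$, $\alpha=0.05$ and $\beta=0.01$, the two sides of (12) are about $2.981$ and $2.986$. In this example, unequal levels leave a gap of less than $0.2\%$.

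The experiments of Bai and Lam (2020) use $N=100$ and $m=n=1000$. For $k=1$ and $\alpha=\beta=0.05$, the bound (1) certifies no distance below $0.43$. Here $\gamma\approx0.588$, and Lemma 1 places the leading term of (2) between $0.27$ and $0.34$. That term is an asymptotic approximation; the finite-sample certificate is $\hat\varepsilon$.

## 7 CONCLUSION

For equal error levels below $1/2$, and in the regime $N,m\to\infty$ with $\log m=o(n)$, we have determined the minimax resolution of eligibility sets with its leading constant. A curved KS band attains it and is valid at every sample size. When $N\log k/n$ and $N\log m/n$ have finite limits, a constant-radius rule can match it exactly when the limits agree.

For unequal levels and bounded $\gamma$, we have only bracketed the constant. Our results concern scalar outputs, a fixed list of candidates, and $n$ independent replications at each. Adaptive allocation, common random numbers, and known smoothness in the parameter lie outside the lower bound and may allow a finer resolution.
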